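# Automatic error bounds and hierarchical variational inequalities under generic norms on separable superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a separable superreflexive real Banach space. We prove that a residual set of equivalent norms on $X$ has the following property. Let $C$ be any closed convex set of dimension at least three, and let $T:C\to C$ be any nonexpansive mapping, other than the identity, with more than one fixed point. Then $\mathrm{Fix}(T)$ lies on a line, $T$ is demicompact at zero, and a Hölder error bound holds near each relative interior point of $\mathrm{Fix}(T)$.

For these norms and sets, an explicit viscosity rule converges strongly for solvable hierarchies with finitely many nonexpansive levels and a final contraction, provided that the first nonidentity level has more than one solution. A safeguard, which uses finitely many evaluations per step but is not claimed to be computable, removes this proviso.

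For mappings defined on the whole of a finite-dimensional smooth and strictly convex space, we obtain a dichotomy. Either the rule solves all solvable hierarchies, or no deterministic algorithm using approximate evaluations solves all those of depth two. The second case occurs exactly when some nonzero $1$-complemented subspace is a hyperplane in another one.

**MSC:** 47H09; 47J25; 46B03; 46B20

**Keywords:** Hierarchical variational inequality; Viscosity rule; Error bound; Sunny nonexpansive retract; Generic norm; Uniform smoothness

## 1 Introduction

In what follows, $X$ is a real Banach space, assumed uniformly convex and uniformly smooth except where its norm is being varied. Its normalized duality mapping is $J$, and $C\subset X$ is nonempty, closed and convex. Let $T_1,\dots,T_m:C\to C$ be nonexpansive, and let $T_{m+1}=f:C\to C$ be a contraction with constant $\delta<1$. Put $A_k=I-T_k$, $\Omega_0=C$ and

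$$\Omega_k=\{x\in\Omega_{k-1}:\langle A_kx,J(y-x)\rangle\ge0,\ \forall y\in\Omega_{k-1}\},\qquad 1\le k\le m+1.\tag{1.1}$$

We call (1.1) a *hierarchy of depth $m$*. It is *solvable* if $\Omega_m\neq\emptyset$. In that case $\Omega_{m+1}$ consists of one point $x^*$, the solution.

Ceng and Shang [1] solve a variational inequality constrained by a system of variational inequalities, an inclusion and countably many fixed point problems. They merge these constraints into the fixed point set of one nonexpansive mapping, so their problem has depth one. Their rule also contains a perturbation of smaller order than the viscosity term, but this perturbation does not affect the limit. One would like each smaller term to make a further selection, as in (1.1).

Deeper hierarchies have been studied mainly in Hilbert spaces; see, e.g., [2–6]. Convergence to the selected solution is typically obtained under an additional hypothesis, such as an error bound

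$$\operatorname{dist}(x,\mathrm{Fix}(T))\le\kappa\|x-Tx\|^{\theta}\tag{1.2}$$

with $\kappa,\theta>0$, or a condition on the iterates themselves. Obstructions to finite-time guarantees and to computable rates are given in [7, 8].

We ask whether the geometry of the norm can make such hypotheses unnecessary. It can, and in the sense of Baire category it usually does.

- A residual set of norms on every separable superreflexive space is *rigid*, in a sense defined below (Theorem 3.1).
- In a rigid space, a nonexpansive self-mapping of a closed convex set of dimension at least three that fixes three noncollinear points is the identity. Every other such mapping with at least two fixed points satisfies (1.2) near the relative interior points of its fixed point set (Theorem 3.4).
- On these sets, a viscosity rule converges strongly for every solvable hierarchy whose first nonidentity level has more than one solution (Theorem 4.2). A safeguard covers the remaining case (Theorem 4.3).
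- In finite dimensions, with $C=X$, we characterize the norms for which all solvable hierarchies can be solved by a deterministic algorithm using approximate evaluations (Theorem 4.5). Hilbert spaces and $L^p$ spaces of dimension at least two admit no such algorithm (Theorem 4.4).

The closest geometric results concern projections and retracts in finite dimensions. Spaces whose norm-one projections are trivial or of rank one go back to Bohnenblust [9], and their genericity to Bosznay and Garay [10]. Gruber [11] studied the fixed point sets of nonexpansive mappings in finite-dimensional spaces. Generic mappings for a fixed norm are treated in [12], and existence of fixed points for generic norms in [13]. A different rigidity phenomenon, for locally compact accretive mappings, appears in [14]. Our use of Jacobian minors is borrowed from the theory of differential inclusions [15]. We apply it in an ultrapower, which replaces compactness and lets us derive error bounds by rescaling.

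## 2 Preliminaries

The dimension of a convex set is that of its affine hull. An *interval* is a nonempty closed convex subset of a line. A mapping $T$ is *demicompact at zero* if every bounded sequence with $x_n-Tx_n\to0$ has a norm convergent subsequence.

A subspace is *$1$-complemented* if it is the range of a linear projection of norm one. An *adjacent pair* consists of $1$-complemented subspaces $\{0\}\ne H\subset E$ with $\dim(E/H)=1$. Every line $\mathbb Re$, $\|e\|=1$, is $1$-complemented by $x\mapsto\langle x,Je\rangle e$. Hence a space with a $1$-complemented plane has an adjacent pair.

The mapping $J$ is homogeneous and uniformly continuous on bounded sets. Set

$$\omega(t)=t+\sup\{\|Jx-Jy\|:\|x\|,\|y\|\le1,\ \|x-y\|\le t\}.$$

Then $\omega(0+)=0$, and $\|Jx-Jy\|=O(\omega(\|x-y\|))$ on bounded sets. A norm is $q$-uniformly smooth, $1<q\le2$, exactly when its derivative is $(q-1)$-Hölder on the unit sphere [16]. In that case $\omega(t)=O(t^{q-1})$ as $t\to0$.

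Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $Y$ of $X$ consists of the classes $[x_n]$ of bounded sequences, with $\|[x_n]\|=\lim_{\mathcal U}\|x_n\|$. It inherits uniform convexity, uniform smoothness and $q$-uniform smoothness. We identify $X$ with the constant sequences. For reflexive $X$, the formula $Q[x_n]=\text{weak-}\lim_{\mathcal U}x_n$ defines a norm-one projection of $Y$ onto $X$. For a uniformly smooth norm, consider the following property.

**(R)** If $E\subset Y$ is a two-dimensional subspace with $QE\ne\{0\}$, and $w\in Y$ satisfies $\langle w,Jz\rangle=0$ for all $z\in E$, then $Qw=0$.

We call a norm, or the space, *rigid* if it is uniformly convex, uniformly smooth and satisfies (R).

An *algorithm* is a deterministic procedure that knows $X$, $C$ and $m$. It may adaptively choose $k$, $x\in C$ and $\eta>0$, and it then receives a vector within $\eta$ of $T_kx$. It emits a sequence of points, each after finitely many queries. It *solves* a hierarchy if this sequence converges to $x^*$ in norm, whichever valid answers it receives. No restriction is placed on its internal calculations.

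**Lemma 2.1** ([17–19]) *Let $T:C\to C$ be nonexpansive, $A=I-T$ and $F=\mathrm{Fix}(T)\neq\emptyset$. Then $F$ is closed and convex, and the following hold.*

(i) *For $\lambda>0$, the resolvent $R_\lambda=(I+\lambda A)^{-1}$ is a nonexpansive self-mapping of $C$ with fixed point set $F$. Moreover, $\lambda AR_\lambda x=x-R_\lambda x$ and $\|x-R_\lambda x\|\le\lambda\|Ax\|$.*

(ii) *The limit $\Pi x=\lim_{\lambda\to\infty}R_\lambda x$ exists and defines the sunny nonexpansive retraction of $C$ onto $F$. The point $\Pi x$ is the unique $z\in F$ with $\langle x-z,J(y-z)\rangle\le0$ for all $y\in F$.*

(iii) *If $x_n\rightharpoonup x$ and $Ax_n\to0$, then $x\in F$.*

By (ii) and induction, a solvable hierarchy satisfies $\Omega_k=\mathrm{Fix}(\Pi_{k-1}T_k)$, where $\Pi_{k-1}$ is the sunny nonexpansive retraction onto $\Omega_{k-1}$. In particular, $\Omega_1=\mathrm{Fix}(T_1)$, and $x^*$ exists and is unique.

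**Lemma 2.2** ([20, Chapter 6], [21, Chapter 8]) *Let $O\subset\mathbb R^d$ be open.*

(i) *A Lipschitz mapping from $O$ into a reflexive space is differentiable almost everywhere.*

(ii) *If $u:O\to\mathbb R^d$ is Lipschitz, the rows of the cofactor matrix $\operatorname{cof}Du$ have zero distributional divergence.*

(iii) *If uniformly Lipschitz mappings $u_k:O\to\mathbb R^d$ converge uniformly to $u$, then $\det Du_k\to\det Du$ as distributions.*

**Lemma 2.3** ([22]) *A superreflexive space has an equivalent norm $|\cdot|$ such that, for some $p\ge2$ and $c>0$,*
$$\Big|\frac{x+y}2\Big|^p+c|x-y|^p\le\frac{|x|^p+|y|^p}2\qquad\text{for all }x,y.$$

**Lemma 2.4** ([23]) *If $a_n\ge0$, $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

## 3 Rigid norms and error bounds

The equivalent norms on $X$ form a Baire space under uniform convergence on bounded sets.

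**Theorem 3.1** *The rigid norms on a separable superreflexive space $X$ form a residual set.*

*More explicitly, let $N_0$ be a uniformly convex and $q$-uniformly smooth equivalent norm on $X$. Let $\{\varphi_j\}$ be dense in its dual unit sphere, let $1<p_1<p_2<\dots<q$, and let $\varepsilon>0$. Then*

$$N=N_0+\varepsilon\sum_{j\ge1}2^{-j}N_j,\qquad N_j(x)=\big(N_0(x)^{p_j}+|\varphi_j(x)|^{p_j}\big)^{1/p_j},\tag{3.1}$$

*is a rigid, $p_1$-uniformly smooth norm with $N_0\le N\le(1+2\varepsilon)N_0$.*

*Proof* *Step 1.* We show that (3.1) is $p_1$-uniformly smooth and satisfies (R) whenever $N_0$ is $q$-uniformly smooth.

The bounds on $N$ follow from $N_0\le N_j\le2N_0$. Formula (3.1) remains valid on $Y$, with $\varphi_j$ understood as $\varphi_jQ$. For $z\ne0$,

$$N_j'(z)=\Big(\frac{N_0(z)}{N_j(z)}\Big)^{p_j-1}N_0'(z)+\operatorname{sgn}(\varphi_j(z))\Big|\frac{\varphi_j(z)}{N_j(z)}\Big|^{p_j-1}\varphi_j.\tag{3.2}$$

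On bounded sets at positive distance from zero, the first term is $(q-1)$-Hölder and the second is $(p_j-1)$-Hölder, with constants independent of $j$. Thus $N$ is $p_1$-uniformly smooth.

Suppose that $E$ and $w$ violate (R). By density, there is a least $j$ such that $\varphi_j|_E\ne0$ and $\varphi_j(w)\ne0$. Choose a basis $z_0,z_1$ of $E$ with $\varphi_j(z_0)=0$ and $\varphi_j(z_1)=1$. Evaluate (3.2) at $z_0+tz_1$ in the direction $w$. For indices below $j$, the second term vanishes identically. For indices above $j$, it varies by $O(t^{p_{j+1}-1})$ as $t\downarrow0$, uniformly in the index. Therefore

$$N'(z_0+tz_1)w-N'(z_0)w=c\,t^{p_j-1}+o(t^{p_j-1})$$

with $c\ne0$. This is impossible, since both terms on the left are zero.

If $N_0$ is also uniformly convex, so is $N$. Indeed, if $N(x_n)=N(y_n)=1$ and $N(x_n+y_n)\to2$, then $N_0(x_n)+N_0(y_n)-N_0(x_n+y_n)\to0$. Hence $x_n/N_0(x_n)-y_n/N_0(y_n)\to0$, and so $x_n-y_n\to0$.

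*Step 2.* We express (R) by countably many open conditions.

Fix a reference norm and a dense sequence $\{\varphi_i\}$ in its dual sphere. Let $Z_{ijk}$ consist of the triples $(x,y,w)$ in its unit ball such that

$$|\varphi_i(x)|\ge1/k,\qquad|\varphi_j(w)|\ge1/k,\qquad\operatorname{dist}(y,\mathbb Rx)\ge1/k.$$

Let $\mathcal O_{ijk}$ be the set of norms $N$ for which there is an integer $n\ge1$ such that

$$\min_{|\alpha|,|\beta|\le n}\big[N(\alpha x+\beta y+w)-N(\alpha x+\beta y)\big]\le-\frac1n\qquad\text{on }Z_{ijk}.\tag{3.3}$$

This set is open, because sufficiently close norms satisfy (3.3) with $2n$ in place of $n$.

Let $N$ be uniformly smooth. Then $\langle w,Jz\rangle=0$ on a subspace $E\subset Y$ if and only if $N(z+w)\ge N(z)$ on $E$. If $N\notin\mathcal O_{ijk}$, choose for each $n$ a triple violating (3.3). The classes of these triples violate (R).

Conversely, let $E=\operatorname{span}\{x,y\}$ and $w$ violate (R), with $Qx\ne0$. After scaling, their representatives lie in one $Z_{ijk}$ for $\mathcal U$-almost all indices. If (3.3) held, taking limits of the bounded coefficients would give $z\in E$ with $N(z+w)<N(z)$, a contradiction. Thus $N$ satisfies (R) exactly when it belongs to the $G_\delta$ set $\bigcap\mathcal O_{ijk}$.

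*Step 3.* We prove density, using a standard category argument (cf. [24]).

Apply Lemma 2.3 to $X^*$. If $N_*$ is any equivalent dual norm, then $(N_*^p+\varepsilon|\cdot|^p)^{1/p}$ has modulus of convexity of power type $p$. Its predual norm is $p/(p-1)$-uniformly smooth. So the norms that are $q$-uniformly smooth for some $q$ are dense. By Steps 1 and 2, $\bigcap\mathcal O_{ijk}$ is dense.

Uniform smoothness is also a $G_\delta$ condition: for each $k$, the modulus of smoothness must be less than $t/k$ at some $t>0$. Hence the uniformly smooth norms form a dense $G_\delta$. Applying this to $X^*$ gives the same conclusion for the uniformly convex norms on $X$. The intersection of these three sets consists of rigid norms. □

**Lemma 3.2** *Let $X$ be rigid, let $D\subset Y$ be closed and convex with $\dim(D\cap X)\ge3$, and let $S:D\to D$ be nonexpansive. Suppose that $S$ fixes two distinct points of $X$ and a point of $Y$ off the line through them. Then $S$ fixes every point of $D\cap X$.*

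*Proof* Translate so that the three points are $0$, $e\in X$ and $\xi\notin\mathbb Re$. Let $\Pi$ be the sunny nonexpansive retraction onto $\mathrm{Fix}(S)$, and consider the closed set

$$G=\{y\in D:Q\Pi y=Qy\}.$$

*Step 1.* We restrict the derivative of $\Pi$ outside $G$.

Let $\sigma$ be an affine mapping from an open subset of $\mathbb R^d$ into $D$. Suppose that $g=\Pi\sigma$ is differentiable at $a$ and that $\sigma(a)\notin G$. Put $w=\sigma(a)-g(a)$, so that $Qw\ne0$. Lemma 2.1(ii) gives

$$\langle w,J(g(a+th)-g(a))\rangle\le0$$

for small $t$ of either sign. Thus $\langle w,Jz\rangle=0$ on the range of $Dg(a)$. By (R),

$$\operatorname{rank}Dg(a)\le1\qquad\text{or}\qquad Q\,Dg(a)=0.\tag{3.4}$$

*Step 2.* Assuming that some $x\in D\cap X$ lies outside $G$, we find slices that meet $G$ in null sets.

Choose a three-dimensional subspace $V\subset X$ containing $x$ such that $D\cap V$ has interior in $V$. Since $G$ is closed, we may assume that $x$ is in this interior. For small $\varepsilon>0$, put

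$$O=(1-2\varepsilon)\operatorname{int}_V(D\cap V),\qquad\Sigma=\{\alpha e+\beta\xi:0<\alpha,\beta<\varepsilon\}.$$

By convexity, $\Sigma\subset\mathrm{Fix}(S)$, $\Sigma+O\subset D$ and $0\in\overline O$. We take $\varepsilon$ so small that $x\in O$ and $(\Sigma+x)\cap G=\emptyset$.

Let $\pi:X\to V$ be a bounded linear projection. For $y\in\Sigma$, define

$$u(a)=\pi Q\Pi(y+a)\quad(a\in O),\qquad G_y=\{a\in O:y+a\in G\}.$$

On $G_y$ we have $u(a)=\pi Qy+a$, so $Du=I$ almost everywhere there. Outside $G_y$, (3.4) gives $\operatorname{rank}Du\le1$ almost everywhere. Since $\dim V=3$,

$$\operatorname{cof}Du=\mathbf 1_{G_y}I\qquad\text{almost everywhere in }O.$$

By Lemma 2.2(ii), $\mathbf 1_{G_y}$ has zero distributional gradient. It is therefore almost everywhere constant on the convex set $O$. It vanishes near $x$, so $G_y$ is null.

*Step 3.* We derive a contradiction and conclude.

By Fubini's theorem, there are $a_k\in O$ with $a_k\to0$ such that almost every point of $\Sigma+a_k$ lies outside $G$. Choose $\varphi\in X^*$ and $\chi\in Y^*$ with $\varphi(e)=1$, $\chi(e)=0$ and $\chi(\xi)=1$. The mappings

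$$u_k(\alpha,\beta)=(\varphi Q,\chi)\big(\Pi(\alpha e+\beta\xi+a_k)\big),\qquad0<\alpha,\beta<\varepsilon,$$

are uniformly Lipschitz. By (3.4), their Jacobians vanish almost everywhere. But they converge uniformly to $(\alpha+\beta\varphi(Q\xi),\beta)$, whose Jacobian is $1$. This contradicts Lemma 2.2(iii).

Hence $Q\Pi x=x$ for every $x\in D\cap X$. It follows that $\|(x+\Pi x)/2\|\ge\|x\|$. Also $\|\Pi x\|\le\|x\|$, since $\Pi0=0$. Strict convexity gives $\Pi x=x$. □

In finite dimensions a weaker assumption suffices for mappings of the whole space. The next lemma is in the spirit of [11], and we include its proof.

**Lemma 3.3** *Let $\dim X<\infty$, let $T:X\to X$ be nonexpansive, and let $0$ be a relative interior point of $F=\mathrm{Fix}(T)$. Then there is a linear nonexpansive projection $P$ onto $E=\operatorname{span}F$ with*

$$\langle x-Px,Jy\rangle=0,\qquad x\in X,\ y\in E.\tag{3.5}$$

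*If $X$ has no adjacent pair and $\dim E\ge2$, then $F=E$.*

*Proof* For small $x$, the point $\Pi x$ is in the relative interior of $F$. By Lemma 2.1(ii), $x-\Pi x$ belongs to the subspace

$$W=\{w:\langle w,Jy\rangle=0,\ \forall y\in E\}.$$

Thus $X=E+W$. Since $\|y+w\|\ge\|y\|$ for $y\in E$ and $w\in W$, the sum is direct and the projection along $W$ is nonexpansive.

Suppose that $F\ne E$ and $\dim E\ge2$. Choose a boundary point $z$ of $F$ in $E$ with a unique supporting hyperplane $z+H$. Almost every boundary point has this property. The tangent cone of $F$ at $z$ is a half-space of $E$ bounded by $H$.

Take $x_k\in E\setminus F$ tending to $z$, and let $v\in E$ be a cluster point of $(x_k-\Pi x_k)/\|x_k-\Pi x_k\|$. Then $\langle v,J(y-z)\rangle\le0$ for $y\in F$. Passing to the tangent cone gives $\langle v,Jh\rangle=0$ for $h\in H$. Hence $v\notin H$, and the projection of $E$ onto $H$ along $v$ has norm one. Composing it with $P$ shows that $H\subset E$ is an adjacent pair. □

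From now on we consider two settings:

**(S1)** $X$ is rigid and $\dim C\ge3$.

**(S2)** $X$ is finite-dimensional, has no adjacent pair, and $C=X$.

**Theorem 3.4** *Assume* (S1) *or* (S2). *Let $T:C\to C$ be nonexpansive, $T\ne I$, and suppose that $F=\mathrm{Fix}(T)$ has more than one point. Then:*

(i) *under* (S1), *$F$ is an interval, and under* (S2), *it is an interval or an affine subspace;*

(ii) *$T$ is demicompact at zero;*

(iii) *each relative interior point of $F$ has a neighborhood in $C$ on which* (1.2) *holds for some $\kappa,\theta>0$.*

*Proof* *Step 1.* We prove (i) and (ii).

Under (S2), use Lemma 3.3 and compactness. Under (S1), apply Lemma 3.2 to $S[x_n]=[Tx_n]$ on $D=\{[x_n]:x_n\in C\}$. Since $T\ne I$, the set $\mathrm{Fix}(S)$ lies on a line in $X$, and so it equals $F$. A bounded sequence with $x_n-Tx_n\to0$ defines a point of $\mathrm{Fix}(S)$. It therefore converges in norm along $\mathcal U$.

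*Step 2.* We reduce (iii) to a doubling inequality.

Translate the given relative interior point to $0$. Let $P$ be the projection (3.5) onto the finite-dimensional space $E=\operatorname{span}F$. For a line, this is the projection described in Section 2. If $E=X$, then $F$ is a neighborhood of $0$ and there is nothing to prove.

Otherwise $C\cap\ker P$ contains a nonzero vector. This is clear under (S2). Under (S1), take $x\in C\setminus E$. For small $\lambda>0$, the vector $\lambda(x-Px)$ is a convex combination of $x$ and $-\lambda Px/(1-\lambda)\in F$.

Choose $c>0$ such that $\{z\in E:\|z\|\le c\}\subset F$. With $A=I-T$, put

$$\psi(\rho)=\inf\{\|Ax\|:x\in C,\ \|Px\|\le c,\ \rho\le\|x-Px\|\le1\}.\tag{3.6}$$

For small $\rho>0$ this function is finite and nondecreasing, and it is positive by (ii). We claim that

$$\limsup_{\rho\downarrow0}\frac{\psi(2\rho)}{\psi(\rho)}<\infty.\tag{3.7}$$

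Iterating (3.7) gives $\psi(\rho)\ge c'\rho^b$ for small $\rho$ and some $b,c'>0$. Taking $\rho=\|x-Px\|$ then proves (iii) with $\theta=1/b$.

*Step 3.* We rescale a supposed failure of (3.7).

Let $\rho_k\to0$ and $\psi(2\rho_k)/\psi(\rho_k)\to\infty$. Choose $x_k$ in the set defining $\psi(\rho_k)$ with $\|Ax_k\|\le2\psi(\rho_k)$. Put

$$z_k=Px_k,\qquad\xi_k=\frac{x_k-z_k}{\rho_k},\qquad\lambda_k=\frac{\rho_k}{\psi(2\rho_k)}.$$

For large $k$ we have $\|Ax_k\|<\psi(2\rho_k)$, and hence $1\le\|\xi_k\|<2$. We may assume that $z_k\to z\in F$. The formula

$$S_ky=\frac{R_{\lambda_k}(z_k+\rho_ky)-z_k}{\rho_k}$$

defines a nonexpansive self-mapping of $C_k=(C-z_k)/\rho_k$ that fixes $0$. These mappings induce a nonexpansive self-mapping $S$ of the closed convex set

$$D=\overline{\{[y_k]:y_k\in C_k\}}\subset Y.$$

By convexity, $C-z\subset D$ and $F-z\subset\mathrm{Fix}(S)$. Lemma 2.1(i) gives

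$$\|S_k\xi_k-\xi_k\|\le\frac{\|Ax_k\|}{\psi(2\rho_k)}\to0.$$

Thus $S$ also fixes $\xi=[\xi_k]$. Since $P\xi_k=0$ and $\|\xi\|\ge1$, we have $\xi\notin E$.

*Step 4.* We contradict the definition of $\psi(2\rho_k)$.

There is a nonzero $w\in C\cap\ker P$ such that $S$ fixes $\mu(w-z)$ for every $\mu>0$. Under (S1), any such $w$ will do by Lemma 3.2, because $\mu(w-z_k)\in C_k$ for large $k$. Under (S2), we have $D=Y=X$. Lemma 3.3 then shows that $\mathrm{Fix}(S)$ is a linear subspace containing $E$ and $\xi$, and we take $w=\xi$.

Let $\mu=3/\|w\|$, and put

$$v_k=(1-\mu\rho_k)z_k+\mu\rho_kw,\qquad x_k'=R_{\lambda_k}v_k.$$

Since $S$ fixes $\mu(w-z)$, we have $\|x_k'-v_k\|=o(\rho_k)$ along $\mathcal U$. Consequently, along $\mathcal U$,

$$\|Px_k'\|\le(1-\mu\rho_k)c+o(\rho_k),\qquad\|x_k'-Px_k'\|=3\rho_k+o(\rho_k).$$

So $x_k'$ belongs to the set defining $\psi(2\rho_k)$ for $\mathcal U$-almost all $k$. However,

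$$\|Ax_k'\|=\|v_k-x_k'\|/\lambda_k=o(\psi(2\rho_k)).$$

This contradiction proves (3.7). □

## 4 Iterative algorithms and convergence criteria

Given positive null sequences $\{r_{k,n}\}_{n\ge1}$, $1\le k\le m$, put

$$s_{1,n}=1,\qquad s_{k+1,n}=r_{k,n}s_{k,n},\qquad t_n=s_{m+1,n}.$$

Call these weights *admissible* if they satisfy:

**(W1)** $\omega(r_{k,n}^\gamma)=o(r_{k+1,n}\cdots r_{m,n})$ for all $\gamma>0$ and $1\le k\le m$, the empty product being $1$;

**(W2)** $\sum_nt_n=\infty$ and $\sum_k|s_{k,n+1}-s_{k,n}|=o(t_n^2)$.

**Lemma 4.1** *Admissible weights exist and can be chosen to depend only on $\omega$ and $m$. If $X$ is $q$-uniformly smooth for some $q>1$, one may take $r_{k,n}=\exp(-\frac12(\ln n)^{1/k})$.*

*Proof* Put $r_{1,n}=n^{-1/2}$ and $\eta=1/(4m)$. Given $\{r_{k,n}\}_n$, define

$$\beta_n=\omega\big(\exp(-|\ln r_{k,n}|^{1/2})\big),\qquad r_{k+1,n}=\sup_{j\ge1}\beta_j^{1/m}\min\{1,(j/n)^\eta\}.$$

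Both sequences tend to zero. For fixed $\gamma>0$ and large $n$, we have $\omega(r_{k,n}^\gamma)\le\beta_n$ and $r_{k,n}\le\beta_n^{1/m}\le r_{k+1,n}$. Thus the product in (W1) is eventually at least $\beta_n^{1-1/m}$, which proves (W1).

The sequence $r_{k+1,n}$ is nonincreasing in $n$, while $n^\eta r_{k+1,n}$ is nondecreasing. Hence

$$|s_{k,n+1}-s_{k,n}|=O(n^{-3/2}),\qquad t_n\ge c\,n^{-3/4+\eta}.$$

This proves (W2). For the explicit weights, use $\omega(t)=O(t^{q-1})$, $t_n=n^{-1/2-o(1)}$ and the same bound on the increments. □

Call a hierarchy *nondegenerate* if the first of $T_1,\dots,T_m$ that differs from the identity, if there is one, has more than one fixed point. In a degenerate solvable hierarchy, that level already determines $x^*$.

**Theorem 4.2** *Consider a solvable hierarchy of any depth $m$. Assume either* (S2), *or* (S1) *and nondegeneracy. For admissible weights and any $x_1\in C$, the sequence*

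$$x_{n+1}=\frac{s_{1,n}T_1x_n+\dots+s_{m,n}T_mx_n+t_nf(x_n)}{s_{1,n}+\dots+s_{m,n}+t_n}\tag{4.1}$$

*converges in norm to $x^*$.*

*Proof* Translate so that $x^*=0$, and put $M_n=\sum_{k=1}^{m+1}s_{k,n}A_k$. Then

$$\langle M_nx-M_ny,J(x-y)\rangle\ge(1-\delta)t_n\|x-y\|^2.\tag{4.2}$$

*Step 1.* Using only (W1), we show that for all sufficiently small $\varepsilon>0$ there are no $v_n\in C$ and $\tau_n\ge0$ satisfying, along a subsequence,

$$\|v_n\|\to\varepsilon,\qquad M_nv_n+\tau_nv_n=o(t_n).\tag{4.3}$$

We argue by induction on $m$. For $m=0$, we have $M_n=I-f$, $t_n=1$ and $f(0)=0$. The claim then follows from (4.2).

Let $m\ge1$, assume (4.3), and write $r_n=r_{1,n}$. Pair (4.3) with $Jv_n$. Since $A_10=0$, we have $\langle A_1v_n,Jv_n\rangle\ge0$, and therefore $\tau_n=O(r_n)$. Returning to (4.3), we get

$$\|A_1v_n\|=O(r_n).\tag{4.4}$$

If $T_1=I$, divide (4.3) by $r_n$ and apply the induction hypothesis. If $\Omega_1=\{0\}$, we are in setting (S2), and (4.4) and compactness give $v_n\to0$, a contradiction.

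In the remaining cases Theorem 3.4 applies. If $\Omega_1$ is an interval, we require $\varepsilon$ to be less than the norms of its nonzero endpoints. Along a subsequence, $v_n$ converges to a point $\bar z$ of norm $\varepsilon$ in the relative interior of $\Omega_1$.

Let $P$ be the projection (3.5) onto $E=\operatorname{span}\Omega_1$, and put $z_n=Pv_n$. For large $n$ we have $z_n\in\Omega_1$. The error bound and (4.4) give

$$\|v_n-z_n\|\le2\operatorname{dist}(v_n,\Omega_1)\le r_n^\gamma$$

for some $\gamma>0$ and all large $n$. By (W1),

$$r_n\|v_n-z_n\|\le r_n\,\omega(\|v_n-z_n\|)=o(t_n).\tag{4.5}$$

*Case 1: $\dim E\ge2$.* Here (S2) holds and $\Omega_1=E$. For $y\in E$ and real $\lambda$, we have $\langle A_1x,J(x-\lambda y)\rangle\ge0$. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ gives $\langle A_1x,Jy\rangle=0$. Thus $PA_1=0$ by (3.5). Applying $P$ to (4.3) and using (4.5), we obtain

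$$\sum_{k=2}^{m+1}s_{k,n}(z_n-PT_kz_n)+\tau_nz_n=o(t_n).$$

By (3.5), the mappings $PT_k|_E$, $k\ge2$, form a hierarchy of depth $m-1$ on $E$ with the same sets $\Omega_k$. The space $E$ has no adjacent pair, because it is $1$-complemented in $X$. Division by $r_n$ contradicts the induction hypothesis when $\varepsilon$ is small.

*Case 2: $\dim E=1$.* Write $\bar z=\varepsilon e$ and $z_n=\sigma_ne$, so that $\sigma_n\to\varepsilon$. The functions $g_k(\sigma)=\langle A_k(\sigma e),Je\rangle$, defined for $\sigma e\in C$, are continuous and nondecreasing. By (4.4) and (4.5),

$$\langle A_1v_n,Jz_n\rangle\ge-\|A_1v_n\|\,\|Jv_n-Jz_n\|=-o(t_n).$$

Also $\langle v_n,Je\rangle=\sigma_n>0$. Pairing (4.3) with $Je$ therefore gives

$$\sum_{k=2}^{m+1}s_{k,n}g_k(\sigma_n)\le o(t_n).\tag{4.6}$$

Let $j\in\{2,\dots,m+1\}$ be the least index with $\bar z\notin\Omega_j$. For $2\le k\le j$, the relations $0\in\Omega_k$ and $\bar z\in\Omega_{k-1}$ imply $g_k(0)\ge0$, and hence $g_k(\sigma_n)\ge0$. Moreover $g_j(\varepsilon)>0$, since $g_j(\varepsilon)=0$ would put $\bar z$ in $\Omega_j$. Dividing (4.6) by $s_{j,n}$ and passing to the limit gives $g_j(\varepsilon)\le0$, a contradiction.

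*Step 2.* We show that the zeros of $M_n$ tend to $0$.

For $\tau\ge0$, the equation $M_ny+\tau y=0$ is the fixed point equation of the contraction

$$y\mapsto\frac{\sum_ks_{k,n}T_ky}{\tau+\sum_ks_{k,n}}$$

of $C$. By (4.2), its solution $y_n(\tau)$ is continuous in $\tau$ and tends to $0$ as $\tau\to\infty$. Put $y_n=y_n(0)$. Whenever $\|y_n\|>\varepsilon$, there is $\tau_n$ with $\|y_n(\tau_n)\|=\varepsilon$. For each small $\varepsilon$, Step 1 allows this only finitely often. Thus $y_n\to0$.

*Step 3.* We show that $x_n-y_n\to0$.

Since $M_ny_{n+1}=(M_n-M_{n+1})y_{n+1}$, (4.2) and (W2) give $\|y_{n+1}-y_n\|=o(t_n)$. The mapping in (4.1) fixes $y_n$, so

$$\|x_{n+1}-y_{n+1}\|\le\Big(1-\frac{(1-\delta)t_n}{\sum_ks_{k,n}}\Big)\|x_n-y_n\|+o(t_n).$$

Lemma 2.4 completes the proof. □

One need not know in advance whether the hierarchy is degenerate.

**Theorem 4.3** *Let $X$ be separable and assume* (S1). *For each $m$, there is an algorithm, in the sense of Section 2, that solves every solvable hierarchy of depth $m$ on $C$.*

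*Proof* Fix admissible weights and a dense sequence $\{u_i\}$ in $C$. Keep the notation $M_n$ and $y_n$.

*Step 1.* We describe stage $n$.

By testing $u_1,u_2,\dots$ with a small tolerance, find $a_n\in C$ with $\|M_na_n\|\le t_n/n$. Then $a_n-y_n\to0$ by (4.2).

Evaluate $T_1,\dots,T_m$ at $u_1,\dots,u_n$ with tolerance $1/n$. Let $T$ be the first mapping for which some reported value is more than $1/n$ from its argument. If there is none, emit $a_n$. When all the mappings are the identity, this gives convergence by the preceding proof. Otherwise $T$ is, for all large $n$, the first nonidentity mapping.

Find $b_n\in C$ with $\|b_n+n(b_n-Tb_n)-u_1\|\le1/n$. Then $\|b_n-R_nu_1\|\le1/n$, so $b_n\to b\in\mathrm{Fix}(T)$ by Lemma 2.1(ii). Put $d_n=\|a_n-b_n\|$.

Let $Z_n$ consist of all $x\in C$ such that $\|x-Sx\|\le1/n$ for some nonexpansive $S:C\to C$ whose values at $u_1,\dots,u_n$ are within $1/n$ of those reported for $T$. This set depends only on the answers received. Emit $a_n$ if $d_n>0$ and

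$$\operatorname{dist}\big(x,\,b_n+\mathbb R(a_n-b_n)\big)\le d_n/8\qquad\text{for all }x\in Z_n\text{ with }\|x-b_n\|\le d_n.\tag{4.7}$$

Otherwise emit $b_n$.

*Step 2.* We treat nondegenerate hierarchies.

Here $a_n\to x^*$, so we may assume that $b\ne x^*$. Suppose that (4.7) fails infinitely often. Choose witnesses $v_n$ and $S_n$, and relabel the subsequence.

The mappings $S_n$ converge pointwise to $T$. They induce a nonexpansive mapping on the ultrapower of $C$ that agrees with $T$ on $C$ and fixes $b$, $x^*$ and $[v_n]$. By Lemma 3.2, $v_n$ converges along $\mathcal U$ to a point of $b+\mathbb R(x^*-b)$. This contradicts the choice of $v_n$, since $d_n\to\|x^*-b\|>0$. Hence the algorithm eventually emits $a_n$.

*Step 3.* We treat degenerate hierarchies.

Translate so that $\mathrm{Fix}(T)=\{x^*\}=\{0\}$. Then $b_n\to0$. Suppose that $a_n$ is emitted infinitely often with $d_n\ge\eta>0$. Since $\limsup_l\|y_l\|=\limsup_ld_l\ge\eta$, we can fix one such large $n$ with

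$$\|b_n\|\le\eta/2,\qquad d_n/2<\limsup_l\|y_l\|.$$

Step 2 of the preceding proof provides, for infinitely many $l$, points $v_l=y_l(\tau_l)$ of norm $d_n/2$. After deleting the initial identity levels, (4.4) gives $v_l-Tv_l\to0$. Thus $v_l\rightharpoonup0$ by Lemma 2.1(iii).

For large $l$ we have $v_l\in Z_n$ and $\|v_l-b_n\|\le d_n$. By (4.7), $v_l$ is within $d_n/8$ of a point $c_l$ on a fixed line. Along a subsequence, $c_l\to c$. Weak lower semicontinuity gives $\|c\|\le d_n/8$, and hence $d_n/2\le d_n/4$. This contradiction shows that the emitted sequence tends to $0$. □

We turn to the obstruction. Hiding constraints behind very small weights is a familiar device in computable analysis; cf. [8].

**Theorem 4.4** *If $X$ has an adjacent pair, no algorithm in the sense of Section 2 solves all solvable hierarchies of depth two on $C=X$, even if only weak convergence is required. This applies to Hilbert spaces and to $L^p$ spaces, $1<p<\infty$, of dimension at least two.*

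*Proof* Let $H\subset E$ be adjacent, with norm-one projections $P_H$ and $P_E$. Replacing $P_H$ by $P_HP_E$, we can write $P_Ex=P_Hx+\ell(x)u$, where $\ell\in X^*$ and $u\in E\cap\ker P_H$ is a unit vector. Smoothness gives $\langle u,Jy\rangle=0$ for $y\in H$. Fix a unit vector $e\in H$, and take $f=0$.

*Step 1.* We construct the first level.

For a nondecreasing $1$-Lipschitz function $h:\mathbb R\to\mathbb R$, put

$$T_hx=P_Hx+h(\ell(x))u.\tag{4.8}$$

This mapping is nonexpansive, because $T_hx-T_hy$ is a convex combination of $P_H(x-y)$ and $P_E(x-y)$.

Suppose that $\mathrm{Fix}(h)=[a,\infty)$ with $a>0$, and take $T_1=T_h$. Then $\Omega_1=H+[a,\infty)u$. For $z=y+bu$ with $y\in H$ and $b>0$, we have

$$b\langle u,Jz\rangle=\|z\|^2-\langle y,Jz\rangle\ge0.$$

Lemma 2.1(ii) therefore gives $\Pi_1y=y+au$ for $y\in H$.

*Step 2.* We construct the second level.

For $j\ge1$, let $a_j=1-2^{-j}$, let $b_j\in\{0,1\}$ be the parity of $j$, and put

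$$\varepsilon_j=\tfrac12\min\{\|au+\sigma e\|-|\sigma|:2^{-j-1}\le|a|\le1,\ |\sigma|\le1\}.$$

Strict convexity gives $0<\varepsilon_j\le\frac12$. Define

$$g(a_ju+\sigma e)=\sigma+\varepsilon_j(b_j-\sigma),\qquad0\le\sigma\le1.$$

This function is $1$-Lipschitz on each segment. For $i\ne j$, we also have

$$|\sigma-\sigma'|+\varepsilon_i+\varepsilon_j\le\|(a_i-a_j)u+(\sigma-\sigma')e\|.$$

So $g$ is $1$-Lipschitz on the union of the segments. By McShane's extension and truncation, it extends to a $1$-Lipschitz function $g:X\to[0,1]$. With $T_2x=g(x)e$, Step 1 gives

$$\Omega_2=\{au+\sigma e:g(au+\sigma e)=\sigma\}\ne\emptyset.$$

For $a=a_j$, this is the single point $a_ju+b_je$.

*Step 3.* We force the algorithm to oscillate.

Start with $h_1(a)=\max\{a,a_1\}$. In phase $j$, answer the queries with the exact values of $(T_{h_j},T_2,f)$. Continue until the algorithm emits a new point $x$ with $|\langle x,Je\rangle-b_j|<1/4$. Let $\eta_j$ be the minimum of $1$ and all tolerances requested so far. Put $c_j=2^{-j}\eta_j$ and

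$$h_{j+1}(a)=(1-c_j)h_j(a)+c_j\max\{a,a_{j+1}\}.$$

Then $\mathrm{Fix}(h_j)=[a_j,\infty)$ and $\sup|h_{j+1}-h_j|\le c_j$. Since $\sum_{i\ge j}c_i\le\eta_j$, every answer remains valid in all later phases. A successful algorithm must therefore finish every phase.

The answers are also valid for the uniform limit $h$ of the $h_j$. This limit is a convex combination, with positive coefficients, of all the functions $\max\{\cdot,a_j\}$. Thus $\mathrm{Fix}(h)=[1,\infty)$, and $(T_h,T_2,f)$ is solvable. On this hierarchy the emitted sequence does not converge weakly. □

**Theorem 4.5** *Let $X$ be finite-dimensional, smooth and strictly convex. The following are equivalent.*

(a) *$X$ has no adjacent pair.*

(b) *Every nonempty fixed point set of a nonexpansive mapping $X\to X$ is an interval or an affine subspace.*

(c) *Every nonexpansive $T:X\to X$ with more than one fixed point satisfies a Hölder error bound near each relative interior point of $\mathrm{Fix}(T)$.*

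(d) *With admissible weights, rule* (4.1) *converges to $x^*$ for every solvable hierarchy on $X$ of every depth.*

(e) *Some algorithm in the sense of Section 2 solves every solvable hierarchy of depth two on $X$.*

*Proof* Lemma 3.3, Theorem 3.4 and Theorem 4.2 show that (a) implies (b), (c) and (d), respectively.

Assume (d). At stage $n$, compute the first $n$ steps of (4.1) afresh with tolerance $n^{-2}$. By nonexpansivity, the total error is at most $1/n$. This proves (e), and (e) implies (a) by Theorem 4.4.

Finally, suppose that an adjacent pair exists, and use (4.8). For $h(a)=\max\{a,0\}$, the fixed point set is a half-space of $E$, so (b) fails. For $h(a)=a-\int_0^a\exp(-\sigma^{-2})\,d\sigma$, the fixed point set is $H$. The residual at $au$ then vanishes faster than every power of $\operatorname{dist}(au,H)$ as $a\to0$, so (c) fails. □

*Remark 4.1* We compare these results with [1, Theorem 3.1] and note their limits.

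(i) The problem in [1] has depth one. Theorems 4.2 and 4.3 reach every finite depth without assuming an error bound or compactness of the mappings. Theorem 4.4 shows that uniform convexity and $q$-uniform smoothness alone do not permit this. By (3.1), however, every separable space in that class has arbitrarily close rigid norms that remain in the class, with any prescribed smoothness exponent in $(1,q)$.

(ii) The set $C$ in [1] is a sunny nonexpansive retract of $X$. In a rigid space of dimension at least three, Theorem 3.4 shows that such a set is $X$ or an interval. Setting (S1) does not require $C$ to be a retract.

(iii) Under (S1), the iteration $x_{n+1}=(x_n+Tx_n)/2$ converges in norm whenever the nonexpansive mapping $T:C\to C$ has more than one fixed point. Indeed, it is asymptotically regular and its distance to each fixed point is nonincreasing, so Theorem 3.4(ii) applies unless $T=I$. In Hilbert space this iteration can fail to converge in norm [25].

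(iv) Our proof gives no explicit value of $\theta$. The test (4.7) uses finite information, but we do not claim that it can be implemented on a computer. The equivalence in Theorem 4.5 is proved only in finite dimensions.
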